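# On the Price of Direct Reciprocity in a Repeated Epidemic Dissemination Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vilaça and Rodrigues found that direct reciprocity can become ineffective in a repeated epidemic dissemination game as the reliability approaches 1. In their protocols, forwarding probabilities stay constant until somebody defects. This paper asks how effective direct reciprocity can be when the nodes and the source may follow a schedule. We consider undirected overlays, perfect monitoring, pure strategies, and patient nodes. We characterize the critical benefit-to-cost ratio for arbitrarily high reliability. It is finite exactly when no node separates another from the source, and it is then at most the maximum degree. On such overlays, we determine the worst-case price of using direct rather than indirect reciprocity, up to absolute constants. With at most $n$ nodes and degrees at most $\Delta$, it is $\Theta(n^{1/(r+1)}+\Delta^{1-1/r})$, where $r=\lceil\log_\Delta n\rceil$. With no restriction on degrees, it is $\Theta(\sqrt n)$.

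**Keywords:** Epidemic Dissemination, Repeated Games, Direct Reciprocity, Spanning Trees.

## 1 Introduction

A rational node in a dissemination protocol wants to receive messages and would rather not forward them. Under direct reciprocity, a node that stops serving a neighbor is punished by that neighbor alone. Under indirect reciprocity, other nodes join the punishment. The first mechanism is much simpler, since it needs no accusations.

Vilaça and Rodrigues [1] compared the two by the benefit-to-cost ratios for which they sustain cooperation. In a reliable epidemic, the loss of one neighbor is barely noticed. They showed that, when the forwarding probabilities and the failure probability $q$ are small, direct reciprocity requires a ratio of about $1/q$. Under suitable assumptions, full indirect reciprocity avoids this growth.

That analysis concerns *stationary* protocols, which use the same probabilities in every stage unless a defection occurs. The game also allows a neighbor to be indispensable in some stages and idle in others. We therefore ask: *if the best schedule is used for each mechanism, how much more must messages be worth under direct reciprocity?*

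We keep the utilities and the perfect monitoring of [1]. Overlays are undirected, strategies are pure, and the obedient source may also follow the schedule. Let $D(G)$ and $I(G)$ be the critical ratios above which patient nodes can sustain every reliability below 1 on an overlay $G$, using direct reciprocity and unrestricted punishments, respectively. Our contributions are the following.

- We determine the limit of stationary direct reciprocity. If some node is not adjacent to the source, failure probability $\varepsilon$ requires a ratio of at least $\varepsilon^{-1/2}-1$. As a bound over all overlays, this is sharp up to an additive constant.

- We characterize $D(G)$ and $I(G)$ by distributions over spanning trees. The equilibria for direct reciprocity delay each punishment according to the depth of the punished node. They are subgame perfect and use only first-hand observations.

- We show that $D(G)$ is finite exactly when $G$ is *redundant*, meaning that no node separates another from the source. In that case, $D(G)$ is at most the maximum degree.

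- Our main result concerns redundant overlays with at most $n$ nodes and degrees at most $\Delta$, where $n,\Delta\ge2$. The largest value of $(1+D(G))/(1+I(G))$ is within absolute constant factors of
$$\max\{n^{1/(r+1)},\ \Delta^{1-1/r}\},\qquad r=\lceil\log_\Delta n\rceil .$$
Moreover, every redundant overlay satisfies $D(G)=O(I(G)+\sqrt n)$.

Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 treat stationary and scheduled protocols. Section 6 establishes the main result, and Section 7 discusses its limits. The longer proofs are outlined in the text and given in full in the appendices.

## 2 Related Work

The game, redundant overlays, and the use of the benefit-to-cost ratio to measure effectiveness come from [1]. The same authors later sustained arbitrary fanouts on complete graphs using a trusted mediator and cryptography [2]. They also studied accountability in dynamic networks, where utilities are sums over pairwise exchanges [3]. In our game, the value of one link depends on the state of other links.

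The closest protocol is due to Ngan, Wallach, and Druschel [4]. They periodically rebuild multicast trees, so that the victim of a free-rider may later be placed upstream of it and refuse service. The idea of reversing roles over time is theirs. We determine when this idea yields an equilibrium on a given overlay, and show that no other pure direct reciprocity protocol has a lower critical ratio. Afergan and Sami [5] use repeated games to study a different deviation, in which users try to improve their position in a multicast tree.

The cost of bilateral incentives has been studied in other models. Ganesan and Seshadri [6] measure the effect of barter on completion time. Aperjis, Johari, and Freedman [7] compare bilateral and multilateral exchange equilibria. Xu, Song, and van der Schaar [8] compare ratings with tit-for-tat for information sharing between neighbors. Benso [9] proves a folk theorem on 2-connected networks, in which players exchange messages to coordinate punishments. We know of no earlier bounds on the price considered here.

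We use the $st$-numberings of Lempel, Even, and Cederbaum [10]. Building trees from both directions of such a numbering is due to Itai and Rodeh [11], and a directed version is used in [12]. Our equilibria for direct reciprocity are belief-free in the sense of Ely, Hörner, and Olszewski [13].

## 3 Model

### 3.1 System Model

An overlay $G$ consists of an undirected graph on a set $\mathcal N$ of $n$ nodes and an external source $s$. The source has an arc to each node of a fixed set of *seeds*. Each edge $\{i,j\}$ provides the arcs $(i,j)$ and $(j,i)$. Every node is reachable from $s$. The degree $\deg(i)$ does not count $s$.

The overlay is *redundant* if, for all distinct nodes $i$ and $j$, some path from $s$ to $j$ avoids $i$.

In each stage, node $i$ chooses a probability $p_i[j]\in[0,1]$ for every neighbor $j$, and the source uses a probability $p_s[j]\in[0,1)$ for every seed $j$. Each arc is *open* independently with its probability. A node is *reached* if an open path leads to it from $s$. Let $q_i$ be the probability that $i$ is not reached. Whether $i$ is reached does not depend on the arcs leaving $i$.

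### 3.2 Game Theoretical Model

Node $i$ has benefit-to-cost ratio $\theta_i=\beta_i/\gamma_i>0$. In units of the forwarding cost $\gamma_i$, its stage utility is
$$u_i=(1-q_i)(\theta_i-\bar p_i),\qquad \bar p_i=\sum_j p_i[j].$$
Stages are numbered $0,1,\dots$, and $i$ discounts them by a factor $\omega_i\in(0,1)$. A *profile* specifies a pure strategy for every node and for the source, which is obedient.

The probabilities used in a stage become public at its end. A node *defects from* a neighbor if it uses less than the prescribed probability towards it. Our constructions use only this binary signal, which is the signal of [1].

We consider Nash equilibria and Subgame Perfect Equilibria (SPE). By the one-deviation property, a profile is an SPE if and only if, after every history, no node gains by deviating in a single stage [1, Property 5].

**Definition 1.** A profile uses *direct reciprocity* if the probabilities of the source depend only on the stage number, and each $p_i[j]$ depends only on the stage number and on the probabilities previously used on $(i,j)$ and $(j,i)$.

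A profile is *stationary* if, when nobody deviates, it uses the same probabilities in every stage. The direct reciprocity profiles of [1] are stationary and satisfy Definition 1.

### 3.3 Effectiveness

For $\varepsilon\in(0,1)$, a profile is *$\varepsilon$-reliable* if, when nobody deviates, $q_i\le\varepsilon$ for every node in every stage.

**Definition 2.** A class of profiles *sustains* $\theta>0$ if the following holds when all $\theta_i$ equal $\theta$: for every $\varepsilon$, there are discount factors for which the class contains an $\varepsilon$-reliable SPE. Let $D(G)$ be the infimum of the ratios sustained by direct reciprocity, with $\inf\emptyset=\infty$. Let $I(G)$ be the corresponding infimum for the class of all profiles.

Clearly, $I(G)\le D(G)$. The benchmark $I(G)$ allows every form of indirect reciprocity, including punishments by the source.

## 4 Stationary Protocols

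We first show that no choice of constant probabilities rescues direct reciprocity. Unlike the bound in [1, Section 4.5], the next theorem allows forwarding probabilities close to 1, and this changes the exponent.

**Theorem 3.** *Suppose that some node is not a seed. If a stationary, $\varepsilon$-reliable profile uses direct reciprocity and is a Nash equilibrium, then*
$$\max_i\theta_i\ \ge\ \varepsilon^{-1/2}-1 .$$
*Conversely, let $G$ be a path on $n\ge3$ nodes whose ends are the seeds, and let $\varepsilon<1/4$. If all $\theta_i\ge\varepsilon^{-1/2}+4$, then some such profile is an SPE for patient nodes.*

*Proof outline.* Below the stated ratio, every edge in use must be indispensable to each of its ends with probability greater than $\sqrt\varepsilon$. A correlation inequality shows that no node has two such edges. The edges in use then form a matching, and a node that is not a seed cannot repay its partner. (Full proof in Appendix A.)

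On this path, $\varepsilon=10^{-6}$ requires a ratio of at least 999. We will see that, with a schedule, any ratio above 2 suffices for every $\varepsilon$.

## 5 Scheduled Protocols

### 5.1 Trees and the Balance Condition

A *tree* is a set of arcs containing exactly one arc into each node and a path from $s$ to each node. Let $\mathrm{pa}_i(T)$ be the parent of $i$ in $T$, and $c_i(T)$ its number of children. For neighboring nodes $i$ and $j$, define
$$g_{ij}(T)=\mathbf 1[\mathrm{pa}_i(T)=j]\,(\theta-c_i(T))^+-\mathbf 1[\mathrm{pa}_j(T)=i],$$
where $x^+=\max\{x,0\}$. The first term is the harm that $j$ can do to $i$ by withholding messages. The second is the cost to $i$ of serving $j$.

**Definition 4 (Balance Condition).** For $\theta\ge0$, a distribution $\mu$ over trees is *$\theta$-balanced* if
$$\mathbb E_\mu\, g_{ij}\ge0\quad\text{for every ordered pair of neighboring nodes } i,j.\tag{1}$$

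### 5.2 Generic Results

An equilibrium need not use trees. Nevertheless, trees can be extracted from its open arcs.

**Lemma 5.** *Let all $\theta_i$ equal $\theta$. Suppose that, for every $\varepsilon$, an $\varepsilon$-reliable Nash equilibrium exists for some discount factors.*

*(a) Some distribution $\nu$ over trees satisfies $\mathbb E_\nu c_i\le\theta$ for every node $i$.*

*(b) If these equilibria use direct reciprocity, then a $\theta$-balanced distribution exists.*

*Proof outline.* In most realizations, the open arcs contain a tree. An arc that is indispensable to a node belongs to that tree. We bound the loss from abandoning all neighbors, or just one, in terms of the tree, and average over stages. (Full proof in Appendix B.1.)

It follows that unrestricted punishments are limited only by the average forwarding load.

**Proposition 6.** $\displaystyle I(G)=\min_\nu\max_{i\in\mathcal N}\mathbb E_\nu c_i$, *where $\nu$ ranges over distributions on trees.*

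*Proof.* Lemma 5(a) gives the lower bound. If $\theta$ exceeds the minimum, some $\nu$ with rational probabilities has $\mathbb E_\nu c_i<\theta$ for all $i$. Repeat a finite list of trees with these frequencies. The source serves its children with probability $1-\varepsilon$, nodes serve theirs with probability 1, and all other arcs have probability 0. After any defection, the source and all nodes stop forever.

Once the source stops, every action has utility 0. Before that, forwarding more than prescribed only adds cost. A defection gains at most $n$ and forfeits a continuation utility that tends to infinity as $\omega_i\to1$. ∎

### 5.3 Delayed Punishments are Sufficient

The Balance Condition compares costs and threats in a network where everybody else cooperates. Subgame perfection requires more. A threat by $j$ to withhold messages is empty if an earlier defection has already caused $j$ to be cut off.

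We solve this by making nodes deeper in the tree answer for older defections. When a node is punished for its present behavior, its ancestors are being judged on behavior that still lies in the future. Hence no past event can weaken the threat.

**Lemma 7.** *Suppose that a $\theta'$-balanced distribution exists, and let $\theta>\theta'$. There is $\omega<1$ such that, for every $\varepsilon$, some $\varepsilon$-reliable direct reciprocity profile is an SPE whenever all $\theta_i\ge\theta$ and all $\omega_i\ge\omega$.*

*Proof outline.* Time is divided into blocks, each running through the same list of trees. When $i$ has depth $h$ and parent $j$, node $j$ withholds messages in proportion to the defections of $i$ from $j$ that occurred exactly $h$ blocks earlier. (Full proof in Appendix B.2.)

These strategies are optimal after every complete history, and each depends only on the edges of its own node. They therefore remain sequentially rational, under any beliefs, when nodes observe only their own edges.

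Lemmas 5(b) and 7 give the characterization.

**Theorem 8.** *For every overlay,*
$$D(G)=\inf\{\theta\ge0:\text{ a $\theta$-balanced distribution exists}\}.$$
*The value is unchanged if SPE is replaced by Nash equilibrium in Definition 2.*

### 5.4 Redundancy is Necessary and Sufficient

We use the following theorem [10]. For every edge $\{s',s''\}$ of a 2-connected graph, the vertices can be ordered with $s'$ first and $s''$ last, so that every other vertex has an earlier and a later neighbor.

**Lemma 9.** *If $G$ is redundant, then $\mathcal N$ has a linear order $\prec$ in which every node that is not a seed has an earlier and a later neighbor.*

*Proof.* Replace $s$ by two adjacent vertices $s'$ and $s''$, each adjacent to every seed. By redundancy, the resulting graph is 2-connected. Apply the theorem and delete $s'$ and $s''$. ∎

**Theorem 10.** *If $G$ is not redundant, then $D(G)=\infty$. If $G$ is redundant with degrees at most $\Delta$, then a $\theta$-balanced distribution exists for every $\theta\ge\Delta$, so $D(G)\le\Delta$. For each $\Delta\ge2$, some overlay attains equality.*

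*Proof.* Suppose that deleting a node $i$ leaves a nonempty set $X$ of nodes unreachable. In every tree, $i$ has a child in $X$ and its parent is outside $X$. Thus the sum of $g_{ij}(T)$ over neighbors $j\in X$ is at most $-1$, and (1) fails.

Now let $G$ be redundant. Choose $\prec$ or its reverse, each with probability $1/2$. Each node selects its parent uniformly among its earlier neighbors. A node with no earlier neighbor is a seed and selects $s$. Parents precede children, so this gives a tree.

Fix neighbors $i$ and $j$. Let $a$ be the number of neighbors preceding $i$ in the order where $j$ precedes $i$. In that order, $j$ is the parent of $i$ with probability $1/a$, and $c_i\le\deg(i)-a$. Only in the other order can $i$ be the parent of $j$. Hence, for $\theta\ge\Delta$,
$$\mathbb E\,g_{ij}\ge\frac{\theta-\deg(i)+a}{2a}-\frac12\ge0 .$$

For equality, take $K_{2,\Delta}$, with the two nodes of the first side as seeds. In every tree, the seeds have $\Delta$ children in total, and at least one seed has parent $s$. Summing (1) over the arcs leaving the seeds gives $\theta\ge\Delta$. ∎

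The bound also applies to any redundant spanning subgraph. For instance, a Hamiltonian path between two seeds gives $D(G)\le2$.

The discount factor in Lemma 7 may be very close to 1. If public randomness is added to the model, the degree bound needs little patience.

**Proposition 11.** *Let $G$ be redundant, and suppose that a fresh public random signal is drawn at the start of every stage. If $\omega_i\theta_i\ge\deg(i)$ for all $i$, then for every $\varepsilon$ there is an $\varepsilon$-reliable SPE in which a defection is punished only by its victim, and only in the next stage.*

*Proof.* Draw each tree as in Theorem 10, using $\prec$ in even stages and its reverse in odd stages. The source serves its children with probability $\rho=1-\varepsilon$. A node serves a child with probability 1, unless that child defected from it in the previous stage. All other probabilities are 0.

After any history, defecting from a set $Z$ of children gains $i$ at most $\rho|Z|$. In the next stage, only the arcs from $Z$ to $i$ can be withheld. Suppose that $a$ neighbors precede $i$ in that stage. Each $j\in Z$ is then the parent of $i$ with probability $1/a$, in which case $i$ loses at least $\rho(\theta_i-\deg(i)+a)$. Since $\omega_i(\theta_i-\deg(i)+a)\ge a$, the deviation is not profitable. ∎

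## 6 The Price of Direct Reciprocity

The degree bound can be far above $I(G)$. For integers $n,\Delta\ge2$, define the *price of direct reciprocity* as
$$P(n,\Delta)=\max_G\frac{1+D(G)}{1+I(G)},$$
where $G$ ranges over redundant overlays with at most $n$ nodes and degrees at most $\Delta$. The added ones account for overlays with many seeds, where $I(G)$ may vanish.

### 6.1 An Upper Bound

In this subsection, $G$ is redundant with $n$ nodes and degrees at most $\Delta\ge1$, and $K=1+I(G)$.

If the Balance Condition cannot be met, duality assigns weights to the nodes. The next lemma restricts how these weights can be spread across scales.

**Lemma 12.** *Suppose that no $\theta$-balanced distribution exists. Then there are weights $m_i\ge0$ and a number $C>0$ such that the function $W(z)=\sum_{i:\,m_i>z}m_i$ satisfies, for all $z,\lambda>0$ and all nodes $i$,*
$$C\le K\,W(z)+2nz,\tag{2}$$
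$$(\theta-K)\,m_i\le2C,\tag{3}$$
$$(\theta-K-2\lambda)\,W(z)\le2C+2\Delta\,W(\lambda z).\tag{4}$$

*Proof outline.* The dual solution gives each node a preferred parent. For any set $U$ of nodes, two trees suffice to give each member of $U$ its preferred parent at least once. We keep only the paths leading to $U$, which branch at most $|U|$ times, and attach the other nodes using trees of low load. (Full proof in Appendix C.1.)

**Theorem 13.** *For every redundant overlay as above and every integer $r\ge1$,*
$$D(G)\le4\,n^{1/(r+1)}+9\,K^{1/r}\Delta^{1-1/r}.$$
*In particular, $D(G)\le4\sqrt n+9(1+I(G))$.*

*Proof.* Put $\lambda=2n^{1/(r+1)}$, $Y=K^{1/r}\Delta^{1-1/r}$, and $\theta=2\lambda+9Y$. Suppose that no $\theta$-balanced distribution exists.

Theorem 10 gives $\theta<\Delta$. Hence $Y<\Delta$, which implies $K<\Delta$ and $K\le Y$. The number $A=\theta-K-2\lambda$ therefore satisfies $8Y\le A<\Delta$.

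Apply Lemma 12 and put $z=C/(4n)$. By (2), $W(z)\ge C/(2K)$. Since $\theta-K\ge2\lambda$ and $\lambda^{r+1}\ge4n$, inequality (3) gives $m_i\le C/\lambda\le\lambda^rz$ for all $i$. Thus $W(\lambda^rz)=0$.

Applying (4) at $z,\lambda z,\dots,\lambda^{r-1}z$ and using $2\Delta/A\ge2$, we obtain
$$\frac C{2K}\le W(z)\le\frac{2C}A\sum_{\ell=0}^{r-1}\Big(\frac{2\Delta}A\Big)^{\ell}<\frac{4C}A\Big(\frac{2\Delta}A\Big)^{r-1}.$$
So $A^r<8K(2\Delta)^{r-1}\le(8Y)^r$, a contradiction. The result follows from Theorem 8. ∎

### 6.2 Nested Overlays are Expensive

In the following overlays, a node can be repaid only when a node one level above it does extra work. That work must also be repaid, so the debt accumulates over the levels.

**Lemma 14.** *For all integers $d\ge2$ and $k\ge1$, there is a redundant overlay $G$ with at most $4d^k$ nodes and degrees at most $d+3$ such that*
$$I(G)\le2\qquad\text{and}\qquad1+D(G)\ge d^{k/(k+1)}.$$

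(Construction and proof in Appendix C.2.)

### 6.3 The Bounds Match

**Theorem 15.** *Let $n,\Delta\ge2$, $r=\lceil\log_\Delta n\rceil$, and $\Phi=\max\{n^{1/(r+1)},\Delta^{1-1/r}\}$. Then*
$$\frac{\Phi}{24}\le P(n,\Delta)\le14\,\Phi .$$

*Proof.* Theorem 13 gives $1+D(G)\le1+4\Phi+9K\Phi\le14K\Phi$, which is the upper bound.

For the lower bound, fix $k\ge1$ and put $X=\min\{\Delta,n^{1/k}\}$. We claim that
$$P(n,\Delta)\ge X^{k/(k+1)}/24.\tag{5}$$
The overlay with one node shows that $P(n,\Delta)\ge1$, which settles the case $X<8$. Otherwise, take $d=\lfloor X/4\rfloor\ge2$. Then $d\ge X/8$, $d+3\le\Delta$, and $4d^k\le n$. Lemma 14 gives $P(n,\Delta)\ge d^{k/(k+1)}/3$, and (5) follows.

We have $\Delta^{r-1}<n\le\Delta^r$. For $k=r$, the right side of (5) is $n^{1/(r+1)}/24$. For $k=r-1\ge1$, it is $\Delta^{1-1/r}/24$. If $r=1$, the first choice already gives $\Phi/24$. ∎

As the degree bound grows, the price alternates between plateaus and ranges of polynomial growth. The last four ranges are:

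| Degree bound | Order of the price |
|---|---|
| $n^{1/3}\le\Delta\le n^{3/8}$ | $n^{1/4}$ |
| $n^{3/8}\le\Delta\le n^{1/2}$ | $\Delta^{2/3}$ |
| $n^{1/2}\le\Delta\le n^{2/3}$ | $n^{1/3}$ |
| $n^{2/3}\le\Delta\le n$ | $\Delta^{1/2}$ |

## 7 Discussion and Future Work

On redundant undirected overlays, the conflict between direct reciprocity and reliability comes from stationarity. Using alternative paths at different times keeps each neighbor's threat effective at every reliability. The remaining cost is topological, and Theorem 15 determines its worst case.

Our constructions rely on reliable channels, perfect observation of forwarding probabilities, and a source that follows the schedule. A tree offers no protection against losses within a stage, so lossy channels need a separate analysis. So does a source whose probabilities must stay constant.

Two further questions remain open. We do not know whether Theorem 13 can be strengthened to $O(K+n^{1/(r+1)}+\Delta^{1-1/r})$ for $r\ge2$. We also do not know how well $D(G)$ can be approximated in polynomial time.

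## A Stationary Protocols

### Proof of Theorem 3

**Lower bound.** Put $\theta=\max_i\theta_i$. Let $\pi_{ji}$ be the probability that $i$ is reached but would not be reached if the arc $(j,i)$ were deleted. We need three inequalities. The first two adapt arguments from [1, Section 4.5 and Appendix A].

A node can secure nonnegative utility by never forwarding, so $\theta_i\ge\bar p_i$. Suppose that $i$ never forwards to $j$ and otherwise follows its strategy. By Definition 1, the source and the other edges are unaffected. Thus $i$ is still reached with probability at least $1-q_i-\pi_{ji}$ in each stage. The equilibrium condition gives
$$(1-q_i)(\theta_i-\bar p_i)\ge(1-q_i-\pi_{ji})(\theta_i-\bar p_i+p_i[j]),$$
and hence
$$(1-\varepsilon)\,p_i[j]\le\theta\,\pi_{ji}.\tag{6}$$

Let $E$ be the event that, with $(j,i)$ deleted, $j$ is reached and $i$ is not. Then $\pi_{ji}=p_j[i]\Pr(E)$ and $q_i\ge(1-p_j[i])\Pr(E)$. Therefore,
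$$(1-p_j[i])\,\pi_{ji}\le\varepsilon\,p_j[i].\tag{7}$$

Harris's inequality [14] states that two decreasing events in a product of Bernoulli measures are nonnegatively correlated. Let $E_j$ be the decreasing event that $i$ is not reached when $(j,i)$ is deleted. We have $\Pr(E_j)\ge\pi_{ji}$. A simple path to $i$ uses only one arc into $i$. So, for distinct neighbors $j$ and $k$, the event $E_j\cap E_k$ implies that $i$ is not reached. Thus
$$\pi_{ji}\,\pi_{ki}\le\Pr(E_j\cap E_k)\le\varepsilon.\tag{8}$$

Assume now that $\theta<\varepsilon^{-1/2}-1$, or equivalently that $1-\varepsilon-\theta\varepsilon>\theta\sqrt\varepsilon$. Call an edge *active* if one of its arcs has positive probability.

Take an active edge $\{i,j\}$ with $p_i[j]\ge p_j[i]$. By (6) and (7),
$$(1-\varepsilon)\,p_i[j]\,(1-p_j[i])\le\theta\varepsilon\,p_j[i]\le\theta\varepsilon\,p_i[j].$$
Both probabilities on this edge are therefore at least $1-\theta\varepsilon/(1-\varepsilon)$. Applying (6) in both directions shows that $\theta\pi_{ji}$ and $\theta\pi_{ij}$ are at least $1-\varepsilon-\theta\varepsilon$. Hence $\pi_{ji},\pi_{ij}>\sqrt\varepsilon$.

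By (8), no node lies on two active edges. A node $v$ that is not a seed is reached with positive probability, so it lies on exactly one active edge $\{v,j\}$. It can be reached only through $j$, so $\pi_{vj}=0$. This is a contradiction.

**The path.** Let the source serve each end with probability $1-\sqrt\varepsilon$. Each node serves each neighbor with probability 1, except that it uses 0 towards a neighbor that defected from it in the previous stage. Without deviations, $q_i=\varepsilon$ for all $i$.

After any history, defecting from a set $Z$ of neighbors gains $i$ at most $|Z|$. In the next stage, only the arcs from $Z$ to $i$ are withheld. The probability that $i$ is reached falls by $\sqrt\varepsilon-\varepsilon$ if $|Z|=1$, and by $1-\varepsilon\ge2(\sqrt\varepsilon-\varepsilon)$ if $|Z|=2$. The loss per member of $Z$ is thus at least
$$(\theta_i-2)(\sqrt\varepsilon-\varepsilon)\ge(1+2\sqrt\varepsilon)(1-\sqrt\varepsilon)>1 .$$
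Later stages are unaffected, so the profile is an SPE for $\omega_i$ close to 1. ∎

## B Scheduled Protocols

### B.1 Proof of Lemma 5

Fix $\varepsilon$ and an $\varepsilon$-reliable equilibrium. Draw the open arcs of stage $t$ when nobody deviates. Call the outcome *good* if every node is reached, which has probability at least $1-n\varepsilon$. For a good outcome, choose a tree $T^t$ of open arcs by a fixed rule. Otherwise, let $T^t$ be an arbitrary fixed tree.

Let $R$ indicate that node $i$ is reached. Since $R$ is independent of the arcs leaving $i$, the utility $u_i$ is the expectation of the *realized utility*
$$R\,(\theta-\text{number of open arcs leaving }i).$$

**The deviation for (a).** From some stage $t_0$ on, $i$ forwards nothing. Its realized utility is then nonnegative. On a good outcome in stage $t\ge t_0$, its realized loss is at most $f(T^t)$, where $f=\theta-c_i$.

**The deviation for (b).** From stage $t_0$ on, $i$ forwards nothing to $j$ and otherwise follows its strategy. Only the probabilities on $(i,j)$ and $(j,i)$ can change. In stage $t\ge t_0$, couple the two plays so that every other arc has the same state in both.

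Let $R'$ indicate that $i$ is reached under the deviation. Let $X$ count the open arcs from $i$ to neighbors other than $j$, and let $Y$ indicate that $(i,j)$ is open without the deviation. The realized loss is
$$(R-R')(\theta-X)-RY .$$
On a good outcome, $R=1$ and $Y\ge\mathbf 1[\mathrm{pa}_j(T^t)=i]$. If also $R'=0$, then every open path to $i$ in the original play uses $(j,i)$. In that case $\mathrm{pa}_i(T^t)=j$, and so $X\ge c_i(T^t)$. The realized loss on a good outcome is therefore at most $f(T^t)$, where $f=g_{ij}$.

**Averaging.** In both cases, the realized loss is always at most $\theta+n$, and $f\ge-n$. The expected loss in stage $t\ge t_0$ is thus at most
$$a_t=\mathbb E f(T^t)+\eta,\qquad\eta=n\varepsilon(\theta+2n).$$
This sequence is bounded and does not depend on $t_0$. No deviation is profitable, so
$$V_{t_0}=\sum_{t\ge t_0}\omega_i^{\,t-t_0}a_t\ge0\quad\text{for every }t_0.$$
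Hence $a_t=V_t-\omega_iV_{t+1}\ge V_t-V_{t+1}$, and $\sum_{t<H}a_t\ge-V_H$. The numbers $V_H$ are bounded.

Consider the average of the distributions of $T^0,\dots,T^{H-1}$. Any limit point $\mu_\varepsilon$ as $H\to\infty$ satisfies $\mathbb E_{\mu_\varepsilon}f\ge-\eta$, simultaneously for all the functions $f$ under consideration. A limit point of $\mu_\varepsilon$ as $\varepsilon\to0$ is the required distribution. ∎

### B.2 Proof of Lemma 7

**The schedule.** Let $\mu$ be $\theta'$-balanced. Call an arc between nodes *used* if it occurs in a tree in the support of $\mu$.

If $(i,j)$ is used, then (1) forces some tree in the support to have $\mathrm{pa}_i=j$ and $c_i<\theta'$. Thus $(j,i)$ is also used, and (1) becomes strict for $(i,j)$ when $\theta'$ is replaced by $\theta$. These strict inequalities survive a small perturbation of $\mu$ to rational probabilities with the same support.

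We obtain a list of trees $T_1,\dots,T_L$ such that, for every used arc $(i,j)$,
$$B_{ij}:=\sum_{\ell:\ \mathrm{pa}_i(T_\ell)=j}(\theta-c_i(T_\ell))^+\ >\ M_{ij}:=|\{\ell:(i,j)\in T_\ell\}|\ \ge1 .$$
Choose $\omega\in(0,1)$ with $\omega^{(n+1)L}B_{ij}\ge M_{ij}$ for all used arcs. This choice does not depend on $\varepsilon$.

**The strategies.** Divide time into blocks of $L$ stages, and write $(b,\ell)$ for stage $\ell$ of block $b\ge0$. For a used arc $(i,j)$, let $F_{ij}(b)$ be the number of defections of $i$ from $j$ in block $b$, divided by $M_{ij}$. Put $F_{ij}(b)=0$ for $b<0$.

In stage $(b,\ell)$, arcs outside $T_\ell$ have prescribed probability 0. The source serves its children with probability $\rho=1-\varepsilon$. If $i$ has depth $h$ in $T_\ell$ and parent $j\ne s$, then $j$ is prescribed
$$p_j[i]=\begin{cases}1-F_{ij}(b-h)&\text{if }c_i(T_\ell)<\theta,\\[2pt] 1&\text{otherwise.}\end{cases}\tag{9}$$

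A defection is possible only on an arc of the current tree, so $F_{ij}(b)\in[0,1]$. By induction on $b$, the prescriptions and defections on an edge are determined by the history of that edge. The profile thus uses direct reciprocity. Without deviations, every node is reached with probability $\rho$.

**Incentives.** Take any history ending just before a stage of block $b$. Compare two continuations: in the first everybody conforms, and in the second $i$ deviates in this stage only.

Let $Z$ be the set of neighbors from which $i$ defects. Node $i$ is reached with probability at most $\rho$, so its immediate gain is at most $\rho|Z|$.

Neither continuation contains a later defection. So, in both, every $F$ vanishes for blocks after $b$. The only difference in the records is that $F_{ij}(b)$ is larger by $1/M_{ij}$ in the second continuation, for each $j\in Z$.

By (9), later play differs only in the stages $(b+h,\ell)$ where $i$ has depth $h$ in $T_\ell$, its parent is some $j\in Z$, and $c_i(T_\ell)<\theta$. In such a stage, only $p_j[i]$ differs.

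Consider a proper ancestor of $i$ in $T_\ell$, of depth $h'$ with $2\le h'<h$. The arc into it can depend only on block $b+h-h'$, which is later than $b$. That arc therefore has probability 1. It follows that $j$ is reached with probability exactly $\rho$, whatever the initial history.

The deviation thus lowers the probability that $i$ is reached in this stage by $\rho/M_{ij}$. The forwarding probabilities of $i$ are the same in both continuations and sum to at most $c_i(T_\ell)$. So $i$ loses at least $\rho(\theta-c_i(T_\ell))/M_{ij}$.

All these stages occur within $(n+1)L$ stages of the deviation. The total discounted loss is at least
$$\rho\,\omega^{(n+1)L}\sum_{j\in Z}\frac{B_{ij}}{M_{ij}}\ge\rho|Z| .$$
By the one-deviation property, the profile is an SPE. ∎

## C The Price of Direct Reciprocity

### C.1 Proof of Lemma 12

**The weights.** By assumption, the convex hull of the vectors $(g_{ij}(T))_{(i,j)}$ is disjoint from the nonnegative orthant. Strict separation gives numbers $y_{ij}\ge0$, not all zero, such that
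$$\sum_{(i,j)}y_{ij}\,g_{ij}(T)<0\quad\text{for every tree }T.$$
Put $m_i=\max_jy_{ij}$, with $m_i=0$ if $i$ has no neighbors. When $m_i>0$, let $f(i)$ be a neighbor attaining the maximum.

Let $U'$ be a set of nodes of positive weight, and let $T$ be a tree with $\mathrm{pa}_i(T)=f(i)$ for all $i\in U'$. In the separating inequality, keep only the positive terms belonging to $U'$, and use $y_{vj}\le m_v$ in the negative terms. This gives
$$\sum_{i\in U'}m_i\,(\theta-c_i(T))\le\sum_{v\in\mathcal N}m_v\,c_v(T).\tag{10}$$

Let $\nu$ attain the minimum in Proposition 6, and put
$$e_v=1+\mathbb E_\nu c_v,\qquad C=\sum_{v\in\mathcal N}m_ve_v>0 .$$
We have $e_v\le K$ and $\sum_ve_v\le2n$. Splitting the sum defining $C$ according to whether $m_v>z$ proves (2).

**Two families of trees.** Fix a set $U$ of nodes of positive weight, and the order $\prec$ of Lemma 9. Put
$$U_1=\{i\in U:f(i)\prec i\},\qquad U_2=U\setminus U_1.$$
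Form a tree in which each $i\in U_1$ has parent $f(i)$. Every other node takes an earlier neighbor as parent, or $s$ if it has none. Let $S_1$ be the union of $\{s\}$ and the paths in this tree from $s$ to the members of $U_1$. Define $S_2$ in the same way from $U_2$ and the reverse order.

For $\alpha\in\{1,2\}$ and $v\in\mathcal N$, put $x_v^\alpha=(c_v(S_\alpha)-1)^+$, where $c_v(S_\alpha)=0$ for $v\notin S_\alpha$. Put $x_v=x_v^1+x_v^2$.

In a rooted tree, the sum of $(\text{number of children}-1)^+$ over all vertices is the number of leaves minus one. All leaves of $S_\alpha$ lie in $U_\alpha$, unless $S_\alpha=\{s\}$. Moreover, the children of $v$ in $S_1$ and in $S_2$ lie on opposite sides of $v$ in the order. Therefore,
$$\sum_vx_v\le|U|,\qquad x_v\le\Delta,\qquad\text{and }x\equiv0\text{ if }|U|=1.\tag{11}$$

Draw $T$ from $\nu$, and extend $S_\alpha$ by giving every node outside $S_\alpha$ its parent in $T$. Starting from any node, successive parents follow $T$ until they meet $S_\alpha$, and then follow $S_\alpha$ to $s$. The result is thus a tree $T_\alpha$. It satisfies
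$$c_v(T_\alpha)\le c_v(T)+1+x_v^\alpha,\qquad\text{so}\qquad\mathbb E\,c_v(T_\alpha)\le e_v+x_v^\alpha .$$

Apply (10) to $T_\alpha$ and $U_\alpha$, take expectations, and use $e_i\le K$. We get
$$(\theta-K)\sum_{i\in U_\alpha}m_i\le C+2\sum_vm_vx_v^\alpha .$$
Adding the two inequalities yields
$$(\theta-K)\sum_{i\in U}m_i\le2C+2\sum_vm_vx_v.\tag{12}$$

**Conclusion.** If $m_i>0$, then (11) and (12) with $U=\{i\}$ give (3). If $m_i=0$, then (3) is trivial.

For (4), take $U=\{i:m_i>z\}$, so that $z|U|\le W(z)$. Split the nodes according to whether $m_v>\lambda z$. By (11),
$$\sum_vm_vx_v\le\Delta\,W(\lambda z)+\lambda z|U|\le\Delta\,W(\lambda z)+\lambda\,W(z).$$
Substituting this in (12) proves (4). ∎

### C.2 Proof of Lemma 14

**The overlay.** For each word $w$ over $\{1,\dots,d\}$ of length at most $k$, create nodes $a_w$ and $b_w$. Join them by the path
$$Q_w=\begin{cases}a_w,\ a_{w1},\ a_{w2},\ \dots,\ a_{wd},\ b_w&\text{if }|w|<k,\\ a_w,\ b_w&\text{if }|w|=k.\end{cases}$$
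For $|w|<k$ and $1\le\ell\le d$, also add the edge $\{a_w,b_{w\ell}\}$. The seeds are $a_\emptyset$ and $b_\emptyset$, where $\emptyset$ is the empty word.

Call $(a_w,b_{w\ell})$ the *gate* of the word $w\ell$, and call $(s,b_\emptyset)$ the gate of $\emptyset$.

There are $2(1+d+\dots+d^k)\le4d^k$ nodes. Each $a_w$ has degree at most $d+3$, and each $b_w$ has degree at most 2.

The source and $Q_\emptyset$ form a cycle in the underlying undirected graph. Add the other paths $Q_w$, each extended by its gate, in order of increasing $|w|$. Each addition is a path with new internal vertices that joins two distinct existing vertices. This preserves 2-connectivity, so $G$ is redundant.

Direct each $Q_w$ away from $a_w$ and add $(s,a_\emptyset)$. This is a tree in which every node has at most two children. By Proposition 6, $I(G)\le2$.

**The lower bound.** Let $\mu$ be $\theta$-balanced, and let $z_w$ be the probability that a tree drawn from $\mu$ contains the gate of $w$. Define
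$$R_w=\{b_w\}\cup\{a_u,b_u: w\text{ is a proper prefix of }u\}.$$
Every arc entering $R_w$ from outside either leaves $a_w$ or is the gate of $w$.

If the parent of $a_w$ lies in $R_w$, then the tree path to that parent avoids $a_w$, so it uses the gate of $w$. Summing (1) for $i=a_w$ over its neighbors $j\in R_w$ therefore gives
$$\theta z_w\ \ge\ \mathbb E_\mu\big[\text{number of children of }a_w\text{ in }R_w\big].$$

If $|w|<k$, the right side is at least $\sum_{\ell=1}^dz_{w\ell}$. If $|w|=k$, then $b_w$ is a child of $a_w$ whenever its gate is absent, so $(\theta+1)z_w\ge1$. Combining the levels,
$$(\theta+1)^{k+1}\ \ge\ (\theta+1)\,\theta^kz_\emptyset\ \ge\ (\theta+1)\sum_{|w|=k}z_w\ \ge\ d^k .$$
By Theorem 8, $1+D(G)\ge d^{k/(k+1)}$. ∎
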